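\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tv}{\mathrm{TV}}
\newcommand{\Lip}{\mathrm{Lip}_1(c)}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\dist}{\mathrm{dist}}

\title{Robust Testing Is as Hard as Estimation,\\
and Minimum Distance Estimation Is Universal}
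\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare three tasks on contaminated data: estimating a distribution, estimating the distance between two distributions, and testing whether two distributions coincide. The distribution family is arbitrary, and the loss is any metric, such as a Wasserstein distance. We show that every robust two-sample test can be turned into a class of critics that separates the family and converges uniformly. It follows that minimum distance estimation, that is, a robust GAN with suitable critics, matches every robust estimator. Its sample overhead is $O(C/\eps^2)$, where $\eps$ is the contamination level and $C$ is the Kullback--Leibler radius of the family, and this overhead is optimal. It also follows that if estimation needs $m$ clean samples, then robust testing needs $\Omega(\sqrt{m/C}+\eps^2m/C)$ samples. For Gaussian means this gives the known sharp rate. Finally, a test that is valid under every null distribution need only resist non-adaptive contamination: for fixed $\eps$ and $C$, it still yields an estimator with polylogarithmic overhead. This extends the near-linear lower bound for tolerant testing of discrete distributions to every family.
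\end{abstract}

\section{Introduction}

Suppose that an adversary alters an $\eps$-fraction of $n$ independent draws from a distribution $\mu$, which is known to lie in a family $\cG$. Write $\tilde\mu_n$ for the empirical measure of the altered data. A standard way to recover $\mu$ is minimum distance estimation (MDE) under a weak distance,
\begin{equation}\label{eq:mde}
\T_\cF(\tilde\mu_n)\in\operatorname*{argmin}_{\nu\in\cG} d_\cF(\tilde\mu_n,\nu),
\qquad d_\cF(\alpha,\beta):=\sup_{f\in\cF}\Big|\int f\,d(\alpha-\beta)\Big|.
\end{equation}
The class $\cF$ of \emph{critics} must be rich enough to separate distant members of $\cG$, yet small enough for empirical means to converge uniformly. Such classes have been found one problem at a time.

Nietert, Cummings, and Goldfeld \cite{NCG} analyze this approach for the Wasserstein loss $\W_p$, with partial optimal transport (OT) as the weak distance. For $p=1$ their dual formula makes the estimator a Wasserstein GAN (WGAN) with a sup-norm penalty. Their work leaves two finite-sample questions. First, their risk bound contains the plug-in error $\E[\W_p(\hat\mu_n,\mu)]$, which can be far from optimal. Can one always repair this by restricting the critics, or do some families need a different kind of estimator? Second, they note that estimating the number $\W_p(\mu,\nu)$ is as hard as estimating $\mu$ in the population limit, and they give an asymptotically valid robust two-sample test. On clean data, testing is often far cheaper than estimation. How much of this saving survives contamination?

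\subsection{Our Contributions}

We answer both questions through one structural result: \emph{a robust test contains a class of critics} (Theorem~\ref{thm:main}). No convexity, smoothness, or resilience is assumed. The only parameter of the family that enters is its information radius $C$, the radius of a Kullback--Leibler (KL) ball containing it.

The first consequence is that MDE is universal (Theorem~\ref{thm:universal}). If any procedure estimates $\mu$, or merely the distance between $\mu$ and $\nu$, from $n$ contaminated samples, then \eqref{eq:mde} estimates $\mu$ to the same order of accuracy from $O((nC+1)/\eps^2)$ samples, at nearly the same contamination level. Critics that converge uniformly cannot do better in general (Proposition~\ref{prop:sharp}).

The second is a general relation between the sample complexities of robust two-sample testing and clean estimation (Theorem~\ref{thm:law}):
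\begin{equation}\label{eq:law}
n_{\mathrm{test}}(\eps)\gtrsim\sqrt{n_{\mathrm{est}}/C}+\eps^2\,n_{\mathrm{est}}/C .
\end{equation}
Thus every packing used in a Fano bound for estimation also gives a lower bound for robust testing and for robust distance estimation. Both terms of \eqref{eq:law} are sharp for Gaussian means, up to logarithms.

These results use an adversary who sees the sample. Our most involved result, Theorem~\ref{thm:tolerant}, treats \emph{tolerant} tests, which only face i.i.d.\ samples from perturbed distributions. For fixed $\eps$ and $C$, a tolerant test with $n$ samples yields an estimator that uses $n\cdot\mathrm{polylog}(n)$ samples and withstands an adaptive adversary.

Section~\ref{sec:prelim} fixes definitions, Section~\ref{sec:structure} states the two structural theorems, and Section~\ref{sec:estimation} draws the statistical conclusions. Proofs are in Section~\ref{sec:proofs}.

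\subsection{Related Work}

Donoho and Liu \cite{DL} showed that MDE under total variation (TV) is near-optimal for every problem in the population limit. Finite-sample versions go back to Yatracos \cite{Y}. Zhu, Jiao, and Steinhardt \cite{ZJS} formulated the principle of weakening the distance and gave sufficient conditions for it to succeed. Critics have been designed for particular models in \cite{GLYZ,BMR}, and for structured convex signal sets in \cite{JN}. Later work on robust Wasserstein estimation develops filtering methods \cite{NGS,XCH}. To our knowledge, no earlier result shows that suitable critics exist whenever a robust estimator does.

That robustness can make testing as hard as learning is known for specific families. These include discrete distributions \cite{VV,CJKL}, Gaussian means \cite{DKS,N,CHLLN}, and Gaussian covariances \cite{DK}, each treated by its own construction. Without contamination, a square-root relation between testing and estimation was found for several classical families in \cite{GP}, and for orthosymmetric convex Gaussian sequence models in \cite{JP}. Blanc and Valiant \cite{BV} proved that adaptive and oblivious adversaries are equivalent for all statistical tasks, up to a polynomial in the sample size and the logarithm of the domain size. Theorem~\ref{thm:tolerant} covers a narrower set of tasks, with a near-linear bound.

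We borrow several tools. The hybrid argument behind Theorem~\ref{thm:main} is the dual form of Marton's tensorization of transport costs \cite{M}. Uniform convergence comes from the PAC-Bayes bound \cite{Mc}. Theorem~\ref{thm:tolerant} also uses Poisson moment matching \cite{VV,WY} and the minimax proof of the hardcore lemma \cite{I}. Its new ingredient is Lemma~\ref{lem:laplace}, which turns moment matching into a comparison of exponential moments.

\section{Preliminaries}\label{sec:prelim}

Let $(\cX,\mathsf d)$ be a complete separable metric space, with probability measures $\cP(\cX)$. We write $\alpha f=\int f\,d\alpha$, and $\hat\alpha_m$ for the empirical measure of $m$ i.i.d.\ draws from $\alpha$. The loss $\D$ is any pseudometric on $\cP(\cX)$: for example $\W_p$, a sliced version of it, or the distance between two values of a parameter. A pair $\mu,\nu\in\cG$ is \emph{$r$-far} if $\D(\mu,\nu)>r$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. Critics are allowed to be universally measurable, and we assume that minimizers are selected measurably.

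\subsection{Contamination and Testing}

Fix a Borel metric $c$ on $\cX$ with values in $[0,1]$, and let $\Lip$ be its 1-Lipschitz functions. Under \emph{$\eps$-contamination}, an adversary sees all the clean data and replaces each sample $X_1,\dots,X_n$ by $\tilde X_1,\dots,\tilde X_n$ with $\frac1n\sum_i c(X_i,\tilde X_i)\le\eps$. The discrete metric $c=\mathbf 1\{x\ne y\}$ gives the strong contamination model of \cite{NCG}. The choice $c=1\wedge(\mathsf d/\lambda)$ also lets every point move locally. Up to a factor of two in $\eps$, it describes a partial OT ball $\W_1^\eps(\tilde\mu_n,\hat\mu_n)\le\lambda\eps$.

A test is a Borel map $\varphi:\cX^n\times\cX^n\to[0,1]$, whose value is the probability of rejection.

\begin{definition}[Robust test]
We call $\varphi$ an \emph{$(n,\eps,r,\delta)$-test} for $\cG$ if, on $\eps$-contaminated samples from $\mu,\nu\in\cG$, it rejects with probability at most $\delta$ when $\mu=\nu$ and at least $1-\delta$ when the pair is $r$-far.
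\end{definition}

\begin{definition}[Information radius]
The family $\cG$ has \emph{radius $C$ at resolution $\gamma$} if there is $\pi\in\cP(\cX)$ such that each $\mu\in\cG$ admits $\mu'$ with $\mathsf{OT}_c(\mu,\mu')\le\gamma$ and $\KL(\mu'\|\pi)\le C$. When no resolution is mentioned, $\gamma=0$.
\end{definition}

Densities bounded by $B$ with respect to a fixed probability measure have $C=\log B$. Any family on a finite space has $C=\log|\cX|$. For $c=1\wedge(\mathsf d/\lambda)$, rounding to a net shows that any family on the unit ball of $\mathbb R^d$ has radius $d\log(1+2/(\lambda\gamma))$ at resolution $\gamma$.

\subsection{Minimum Distance Estimation}

We say that $\cF$ has \emph{margin $\Delta$ at scale $r$} if $d_\cF(\mu,\nu)\ge\Delta$ for all $r$-far pairs. Exact minimization in \eqref{eq:mde} is then unnecessary, and we let $\T_\cF(\tilde\mu_m)$ be any $\nu\in\cG$ with $d_\cF(\tilde\mu_m,\nu)<\Delta/2$, if there is one. The triangle inequality gives the usual guarantee.

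\begin{lemma}\label{lem:mde}
Let $\cF\subseteq\Lip$ have margin $\Delta$ at scale $r$, and let a sample from $\mu\in\cG$ be $\eps'$-contaminated. If $d_\cF(\hat\mu_m,\mu)+\eps'<\Delta/2$, then $\D(\T_\cF(\tilde\mu_m),\mu)\le r$.
\end{lemma}

\begin{lemma}[PAC-Bayes bound]\label{lem:pb}
Let $g_\theta(x)$ be bounded and jointly measurable, with $\sup g_\theta-\inf g_\theta\le1$ for each $\theta$ in a Polish space. Fix a probability measure $\Pi$ on that space, and let $\cF_K=\{\int g_\theta\,dQ(\theta):\KL(Q\|\Pi)\le K\}$. For every $\alpha$, with probability at least $1-\delta'$,
\[
d_{\cF_K}(\hat\alpha_m,\alpha)\le\sqrt{\frac{K+\log(2/\delta')}{2m}} .
\]
\end{lemma}

\begin{proof}
Fix $s>0$. By Hoeffding's lemma and Markov's inequality, with probability at least $1-\delta'$ both integrals $\int e^{\pm s(\hat\alpha_m-\alpha)g_\theta}d\Pi$ are at most $(2/\delta')e^{s^2/(8m)}$. On this event the Donsker--Varadhan inequality gives $s|(\hat\alpha_m-\alpha)f|\le K+\log(2/\delta')+s^2/(8m)$ for all $f\in\cF_K$. Choose the best $s$.
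\end{proof}

The class $\cF_K$ is convex. It is also separable in the sup-norm, since $L^1(\Pi)$ is separable, so suprema over it are measurable.

\section{Structure of Robust Tests}\label{sec:structure}

A test may depend on its $2n$ inputs in any way. Our first theorem says that, if it is robust, its power can be reproduced by averages of functions of a single sample point.

\begin{theorem}[Critics from robust tests]\label{thm:main}
Let $\cG$ have radius $C$ at resolution $\gamma$ and admit an $(n,\eps,r,\delta)$-test, where $\eps n\ge1$ and $\delta<1/2$. Then there is $\cF\subseteq\Lip$ with margin
\[
\Delta=(1-2\delta)(2\eps-1/n)-6\gamma
\]
at scale $r$, such that for every $\alpha\in\cP(\cX)$ and every $m$, with probability at least $1-\delta'$,
\[
d_\cF(\hat\alpha_m,\alpha)\le\sqrt{\frac{2nC+\log(2/\delta')}{2m}} .
\]
\end{theorem}

\begin{proof}[Proof sketch]
The signed distance to the rejection region is a Kantorovich potential on $\cX^{2n}$. By robustness, its mean changes by about $2\eps n$ when the law of the second sample changes from $\mu$ to $\nu$. We make this change one coordinate at a time. The average of the resulting one-variable sections separates $\mu$ from $\nu$ by about $2\eps$. Each section is indexed by fewer than $2n$ sample points, which carry at most $2nC$ nats.
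\end{proof}

This argument fails for an adversary who cannot see the sample, since a typical sample may then lie next to the decision boundary. Critics still exist if the test is valid under every null, as is required in tolerant closeness testing.

\begin{definition}[Tolerant test]
We call $\varphi$ an \emph{$(n,\eps,r)$-tolerant test} for $\cG$ if the following holds for clean i.i.d.\ samples from any $\alpha,\beta\in\cP(\cX)$. It rejects with probability at most $1/4$ when $\|\alpha-\beta\|_\tv\le\eps$. It rejects with probability at least $3/4$ when $\|\alpha-\mu\|_\tv,\|\beta-\nu\|_\tv\le\eps$ for some $r$-far pair $\mu,\nu\in\cG$.
\end{definition}

\begin{theorem}[Critics from tolerant tests]\label{thm:tolerant}
Let $\cG$ have radius $C$ and admit an $(n,\eps,r)$-tolerant test, with $0<\eps\le1$. Put $L=\log(2n/\eps)$. Then there is a class $\cF$ of $[0,1]$-valued functions with margin $\eps/2$ at scale $r$, such that for every $\alpha\in\cP(\cX)$ and every $m$,
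\[
\E\,d_\cF(\hat\alpha_m,\alpha)\lesssim\sqrt{\frac{n(C+1)L^8}{\eps^{9}\,m}} .
\]
\end{theorem}

\begin{proof}[Proof sketch]
Pool two slightly larger samples, and label each point by its origin. We run the test on a thinned pool with a few duplicates added. For the true labels it still rejects. For random labels, we compare exponential moments of the rejection probability with those for two nearly equal random reweightings of the pool. The test must accept such a pair, so only an exponentially small fraction of labelings lead to rejection. Random labels are therefore far from these labelings in Hamming distance, and a hybrid argument over the labels produces critics.
\end{proof}

\section{Robust Estimation and Testing}\label{sec:estimation}

\subsection{Universality of MDE}

\paragraph{Error and risk.}
A distribution estimator $\T$ has risk at most $R$ if $\E\,\D(\T,\mu)\le R$ for all $\mu\in\cG$ and all adversaries. A distance estimator $\hat\D$ has risk at most $R$ if $\E|\hat\D-\D(\mu,\nu)|\le R$ for all $\mu,\nu\in\cG$ and all adversaries.

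\begin{theorem}[MDE matches every robust estimator]\label{thm:universal}
Let $\eta\in(0,1)$ and $n\ge4/(\eta\eps)$, and let $\cG$ have radius $C$ at resolution $\eta\eps/24$. Suppose that some distribution estimator or distance estimator has risk at most $R$, where $R>0$, from $\eps$-contaminated samples of size $n$. Then there is $\cF\subseteq\Lip$ with the following property. If
\[
m\ge\frac{32\,(2nC+\log(2/\delta'))}{(\eta\eps)^2},
\]
then for all $\mu\in\cG$, under $(1-\eta)\eps$-contamination, $\D(\T_\cF(\tilde\mu_m),\mu)\le32R/\eta$ with probability at least $1-\delta'$.
\end{theorem}

\begin{remark}[The robust WGAN objective]
Let $c$ be discrete and $\eps'=(1-\eta)\eps$. Center the critics so that $\|f\|_\infty\le1/2$, and add their negatives. Restricting the penalized dual of \cite{NCG} to $\cF$ gives
\[
V(\nu)=\sup_{f\in\cF}\big[(\tilde\mu_m-\nu)f-2\eps'\|f\|_\infty\big].
\]
We have $V(\mu)\le d_\cF(\hat\mu_m,\mu)$ and $d_\cF(\tilde\mu_m,\nu)\le V(\nu)+\eps'$. Hence any minimizer of $V$ over $\cG$ has the guarantee of Theorem~\ref{thm:universal}.
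\end{remark}

The overhead $C/\eps^2$ is optimal for critics that converge uniformly. The next example uses the TV loss, which is $\W_1$ for the discrete metric.

\begin{proposition}[The overhead is necessary]\label{prop:sharp}
Let $c$ be discrete, $\eps\le1/20$, and $n\ge\eps^{-2}$. There are arbitrarily large finite spaces $\cX$ and families $\cG$ on them with two properties.
\begin{enumerate}
\item Some estimator recovers each $\mu\in\cG$ exactly, with probability at least $0.99$, from $n$ samples under $\eps$-contamination.
\item If $\cF$ has margin $\Delta>0$ at scale $5\eps$ and $\sup_{\mu\in\cG}\E\,d_\cF(\hat\mu_m,\mu)\le\Delta/2$, then $m\gtrsim n\log|\cX|/\eps^2$.
\end{enumerate}
\end{proposition}

\subsection{From Estimation to Testing}

\begin{theorem}[Testing is as hard as estimation]\label{thm:law}
Let $\cG$ have radius $C$. In each case below, some $\cG$-valued estimator has error at most $r$ with probability at least $0.9$, for every $\mu\in\cG$.
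\begin{enumerate}
\item If $\cG$ admits an $(n,\eps,r,1/4)$-test with $\eps\ge0$, the estimator uses $O\big(nC/(\eps^2+1/n)\big)$ clean samples.
\item If $\cG$ admits an $(n,\eps,r)$-tolerant test, the estimator uses $O(n(C+1)L^8/\eps^{11})$ samples, of which an $\eps/8$-fraction may be replaced adaptively.
\end{enumerate}
\end{theorem}

Conversely, $[0,1]$-valued critics with margin $\eps/2$ give a tolerant test at level $\eps/8$, by thresholding $d_\cF$ between the two empirical measures. So, for discrete $c$ and fixed $\eps$ and $C$, four tasks have the same sample complexity up to constants: robust testing, robust distance estimation, robust distribution estimation, and MDE with uniformly convergent critics. Tolerant testing joins them up to logarithms. These comparisons change $\eps$ and $r$ by constant factors.

\begin{corollary}[A Fano inequality for testing]\label{cor:fano}
Suppose that $\cG$ contains $M\ge3$ pairwise $r$-far distributions with $\KL(\mu_j\|\pi)\le C$ for some $\pi$. Then every $(n,\eps,r,1/4)$-test has
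\[
n\gtrsim\frac{\sqrt{\log M}}{C}+\frac{\eps^2\log M}{C^2},
\]
and every $(n,\eps,r)$-tolerant test has $nL^8\gtrsim\eps^{11}\log M/(C^2+C)$.
\end{corollary}

\begin{example}[Gaussian means]
Take $\mathcal N(\theta,I_d)$, $d\ge2$, with $\D=\W_2$. A maximal $r$-packing of $\{\|\theta\|\le2r\}$ has $M\ge2^d$ and $C=2r^2$. Hence $n\gtrsim\sqrt d/r^2+d\eps^2/r^4$. This is the sharp rate of adaptively robust mean testing, up to logarithms \cite{N,CHLLN}.
\end{example}

\begin{example}[Smooth densities]
Take $s$-H\"older densities on $[0,1]^d$ with $\D=\W_p$. The standard packing by bumps of width $h$ \cite{NWB} has $\log M\gtrsim h^{-d}$, $C\lesssim h^{2s}$, and separation of order $h^{1+s}$, with constants depending on the class. So robust testing, and hence robust estimation of $\W_p(\mu,\nu)$, cannot resolve distances of smaller order than $(\eps^2/n+1/n^2)^{(1+s)/(d+4s)}$.
\end{example}

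\begin{example}[Large radius]
For each symmetric $A\in\mathbb F_2^{k\times k}$, let $\mu_A$ be uniform on $\{(x,Ax):x\in\mathbb F_2^k\}$, so that $C=k\log2$. For independent $(x,y)\sim\mu_A$ and $(x',y')\sim\mu_{A'}$, the bit $x\cdot y'+x'\cdot y$ is always zero if $A=A'$. Otherwise it is one with probability at least $1/4$. Thus $O(1)$ samples suffice for testing at $\eps=1/100$. By Fano's inequality, identifying $A$ takes $\Omega(k)$ samples. So the factor $C$ in Theorem~\ref{thm:law} is also needed when it is large.
\end{example}

\begin{remark}[Private tests]
Consider a $\xi$-differentially private test, $\xi\le1$, with error probabilities at most $1/30$ on clean data. By group privacy, it is an $(n,\lfloor1/\xi\rfloor/n,r,1/4)$-test for discrete $c$. Corollary~\ref{cor:fano} then gives $n\gtrsim(\log M/(\xi C)^2)^{1/3}$. This extends to all families the cube-root term known for discrete distributions \cite{ASZ} and Gaussian means \cite{N}.
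\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs for Section~\ref{sec:structure}}

\subsubsection{Proof of Theorem~\ref{thm:main}}

\paragraph{A potential:}
Give $\cX^{2n}$ the metric $\sum_ic(z_i,z_i')$, with $\dist(z,\emptyset)=\infty$, and put $\tau=\eps n-1/2$. For $u\in(0,1)$ let $A_u=\{\varphi>u\}$. Define $\psi_u$ by clipping
\[
\big(\dist(z,A_u^c)-\tfrac12\big)_+-\big(\dist(z,A_u)-\tfrac12\big)_+
\]
to $[-\tau,\tau]$. Let $z,z'$ differ in one coordinate, at cost $t\le1$. If they lie on the same side of $A_u$, then clearly $|\psi_u(z)-\psi_u(z')|\le t$. Otherwise the difference is at most $2(t-\frac12)_+\le t$. So $\psi=\int_0^1\psi_u\,du$ is 1-Lipschitz in each coordinate. The distances above are lower semianalytic in $(z,u)$, so $\psi$ is universally measurable.

Let $\varphi^-(z)$ and $\varphi^+(z)$ be the infimum and supremum of $\varphi$ on the closed ball of radius $\eps n$ around $z$. Then $\psi_u(z)=\tau$ for $u<\varphi^-(z)$, and $\psi_u(z)=-\tau$ for $u\ge\varphi^+(z)$. Therefore
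\[
\tau(2\varphi^--1)\le\psi\le\tau(2\varphi^+-1).
\]
Every point of the ball is an admissible corruption, and near-extremal ones can be selected measurably by the Jankov--von Neumann theorem. Hence $\E\varphi^+\le\delta$ under a null pair, and $\E\varphi^-\ge1-\delta$ under an $r$-far pair. Writing $\Psi(\alpha,\beta)=\int\psi\,d(\alpha^{\otimes n}\otimes\beta^{\otimes n})$, we obtain, for every $r$-far pair,
\[
\Psi(\mu,\nu)-\Psi(\mu,\mu)\ge(1-2\delta)(2\eps n-1).
\]
Let $\mu',\nu'$ be as in the definition of the radius. Coupling coordinate by coordinate shows that $\Psi$ is $n$-Lipschitz for $\mathsf{OT}_c$ in each argument. Thus
\begin{equation}\label{eq:gap}
\Psi(\mu',\nu')-\Psi(\mu',\mu')\ge(1-2\delta)(2\eps n-1)-4n\gamma .
\end{equation}

\paragraph{The critics:}
For $\theta=(j,z)\in[n]\times\cX^{2n-1}$, let $g_\theta(x)$ be the value of $\psi$ when $x$ is inserted into $z$ at position $n+j$. Then $g_\theta\in\Lip$, so its oscillation is at most one. Let $\Pi=\mathrm{Unif}[n]\otimes\pi^{\otimes(2n-1)}$, and take $\cF=\cF_{2nC}$. Lemma~\ref{lem:pb} gives the convergence bound.

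Fix an $r$-far pair. Let $Q$ draw $j$ uniformly, and then fill the other positions independently: positions $n+1,\dots,n+j-1$ from $\nu'$, and the rest from $\mu'$. Then $\KL(Q\|\Pi)\le2nC$, so $f=\int g_\theta\,dQ$ belongs to $\cF$. Let $H_j$ be the mean of $\psi$ when positions $n+1,\dots,n+j$ have law $\nu'$ and the others have law $\mu'$. By Fubini's theorem,
\[
(\nu'-\mu')f=\frac1n\sum_{j=1}^n(H_j-H_{j-1})=\frac{\Psi(\mu',\nu')-\Psi(\mu',\mu')}{n}.
\]
Since $f\in\Lip$, replacing $\mu',\nu'$ by $\mu,\nu$ loses at most $2\gamma$. By \eqref{eq:gap}, $(\nu-\mu)f\ge\Delta$.\qed

\subsubsection{Proof of Theorem~\ref{thm:tolerant}}

Set $\zeta=\eps/400$ and $n_0=200(n+1/\zeta)$. Let $J$ be the least integer for which $\eta:=e^82^{-J}\le1/(10n_0^2)$, and put
\[
u=\frac{\zeta}{4J^2},\qquad t=\frac{\zeta u}{16},\qquad N=\frac{n_0}{t},\qquad q=\zeta n_0 .
\]
Then $q\ge200$, $J\lesssim L$, and $N\lesssim nL^2/\eps^3$. Below, $|\omega|$ is the total variation mass of a measure $\omega$.

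\paragraph{Moment matching:}
Let $P$ be a polynomial of degree at most $J$. Markov's polynomial inequality says that $\sup_{[0,1]}|P'|\le2J^2\sup_{[0,1]}|P|$. Since $2J^2u=\zeta/2\le1/2$, it gives $\sup_{[0,1]}|P|\le2\sup_{[u,1]}|P|$, and then $|P(0)-P(u)|\le\zeta\sup_{[u,1]}|P|$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\omega=\omega^+-\omega^-$ on $[u,1]$ with $|\omega|\le\zeta$ such that, for all these $P$,
\begin{equation}\label{eq:moments}
P(0)+\int P\,d\omega^-=\int P\,d(\delta_u+\omega^+).
\end{equation}

For $w=(w^0,w^1)\in[0,1]^2$, let $\Poi(w)$ be the law on $\mathbb N^2$ of two independent Poisson variables with means $w^0$ and $w^1$. Put $v_0=(1,0)$, $v_1=(0,1)$, and $v_2=(1,1)$. Define signed measures $S_0=\delta_{v_0}-\delta_0$, $S_1=\delta_{v_1}-\delta_0$, and $S_2=S_0+S_1$. In terms of convolution powers,
\[
\frac{\Poi(sv_k)-\delta_0}{s}=\sum_{j\ge0}\frac{s^j\,S_k^{*(j+1)}}{(j+1)!},\qquad 0<s\le1 .
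\]
As $|S_k|\le4$, the terms with $j>J$ have total mass at most $\eta$. Let $\xi_k$ and $\xi_k'$ be the images of $\omega^-(ds)/s$ and $(\delta_u+\omega^+)(ds)/s$ under $s\mapsto sv_k$. Then \eqref{eq:moments} yields
\begin{equation}\label{eq:match}
\Big|S_k+\int(\Poi(w)-\delta_0)\,d\xi_k-\int(\Poi(w)-\delta_0)\,d\xi_k'\Big|\le2\eta .
\end{equation}

\paragraph{Laws at one site:}
For $\sigma\in\{0,1\}$, define the nonnegative measures
\begin{gather*}
\xi=\xi_0+\xi_1+\tfrac12\xi_2,\qquad
\Lambda_\sigma=\xi-\xi_\sigma+\xi_\sigma',\qquad
\Lambda_2=\xi-\tfrac12\xi_2+\tfrac12\xi_2',\\
\Lambda=(1-\zeta)\Lambda_2+\tfrac\zeta2(\Lambda_0+\Lambda_1).
\end{gather*}
Each has mass at most $2/u$. For any such measure $\Gamma$, let $\Gamma^t=t\Gamma+(1-t|\Gamma|)\delta_0$. This is a probability measure, and we write $\mathsf P(\Gamma)=\int\Poi(w)\,d\Gamma^t(w)$. Finally, let
\[
\rho_\sigma=\mathsf P(\xi)+tS_\sigma,\qquad\bar\rho=\tfrac12(\rho_0+\rho_1).
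\]
A draw from $\rho_\sigma$ equals $v_\sigma$ with probability $t$, comes from $\Poi(w)$ with probability $t\,\xi(dw)$, and is zero otherwise. By \eqref{eq:match},
\begin{equation}\label{eq:close}
|\mathsf P(\Lambda_\sigma)-\rho_\sigma|\le2t\eta,\qquad|\mathsf P(\Lambda)-\bar\rho|\le2t\eta .
\end{equation}
The integral of $w^\sigma$ is at least one under $\xi_\sigma'$ and under $\xi_2'$. The integral of $|w^0-w^1|$ is at most $2\zeta$ under $\Lambda_2$, and at most $1+\zeta$ under $\Lambda_\sigma$. So $w\sim\Lambda^t$ satisfies
\begin{equation}\label{eq:weights}
\E w^0,\ \E w^1\ge t/2,\qquad\E|w^0-w^1|\le3\zeta t .
\end{equation}

\begin{lemma}[Comparison of exponential moments]\label{lem:laplace}
For every $A:\mathbb N^2\to[0,q]$,
\[
\tfrac12\big(e^{\rho_0A}+e^{\rho_1A}\big)\le e^{2qt\eta}\int e^{\Poi(w)A}\,d\Lambda^t(w).
\]
\end{lemma}

\begin{proof}
Since $\Lambda_\sigma\le(2/\zeta)\Lambda$, we have
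\[
1+\chi^2(\Lambda_\sigma^t\|\Lambda^t)\le\frac2\zeta\cdot\frac{2t}{u}+\frac1{1-2t/u}=\frac14+\frac1{1-\zeta/8}\le\frac32 .
\]
Choose $\sigma$ so that $b:=(\rho_\sigma-\bar\rho)A\ge0$, and let $s=b\wedge1$. The mixture $(1-s)\Lambda^t+s\Lambda_\sigma^t$ has $\chi^2$ divergence at most $s^2/2$ from $\Lambda^t$, and hence KL divergence at most $s^2/2$. By the Donsker--Varadhan inequality and \eqref{eq:close},
\[
\log\int e^{\Poi(w)A}\,d\Lambda^t\ge\bar\rho A+sb-\frac{s^2}2-2qt\eta .
\]
Now $sb-s^2/2=\int_0^b(x\wedge1)\,dx\ge\int_0^b\tanh x\,dx=\log\cosh b$. The left side of the claimed inequality equals $e^{\bar\rho A}\cosh b$.
\end{proof}

\paragraph{Running the test on a pool:}
Fix sites $y=(y_1,\dots,y_M)\in\cX^M$ and laws $\kappa_1,\dots,\kappa_M$ on $\mathbb N^2$. Draw $(a_i^0,a_i^1)\sim\kappa_i$ independently, and put $a_i^\sigma$ copies of $y_i$ into a multiset numbered $\sigma$. If either multiset has fewer than $n$ points, accept. Otherwise draw $n$ points without replacement from each, and apply $\varphi$. Let $G_y(\kappa_1,\dots,\kappa_M)$ be the resulting rejection probability. In each argument $\kappa_i$, it is the integral of a $[0,1]$-valued function. For labels $\sigma\in\{0,1\}^M$, write
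\[
G_y(\sigma)=G_y(\rho_{\sigma_1},\dots,\rho_{\sigma_M}),\qquad B_y=\{\sigma:G_y(\sigma)\ge1/3\}.
\]

\paragraph{Random labels:}
Let $N\le M\le3N$, let $y$ be arbitrary, and let $\sigma'$ be uniform on $\{0,1\}^M$. Apply Lemma~\ref{lem:laplace} to one site at a time. With $w_1,\dots,w_M$ i.i.d.\ from $\Lambda^t$, this gives
\[
\E e^{qG_y(\sigma')}\le e^{2Mqt\eta}\,\E e^{qG_y(\Poi(w_1),\dots,\Poi(w_M))}.
\]
The prefactor is at most $2$, because $2Mqt\eta\le6n_0^2\eta\le0.6$.

Given the weights, the two multisets are independent Poisson processes with intensities $\sum_iw_i^0\delta_{y_i}$ and $\sum_iw_i^1\delta_{y_i}$. So, whenever $\varphi$ is applied, its inputs are i.i.d.\ from the normalized intensities. By \eqref{eq:weights} and Chernoff's bounds,
\[
\sum_iw_i^0,\ \sum_iw_i^1\ge\frac{Mt}4,\qquad\sum_i|w_i^0-w_i^1|\le6\zeta Mt,
\]
except with probability $2e^{-Mt/16}+e^{-\zeta Mt}\le3e^{-q}$. On this event the normalized intensities are within $24\zeta\le\eps$ in TV. The test is valid for every such pair, so $G_y\le1/4$ there. Consequently $\E e^{qG_y(\sigma')}\le2(e^{q/4}+3)\le4e^{q/4}$, and
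\[
\PP(\sigma'\in B_y)\le4e^{-q/12}.
\]
Put $\tau=q/(24\log(3N+1))$. A Hamming ball of radius $\tau$ has at most $(M+1)^\tau\le e^{q/24}$ points. Therefore
\begin{equation}\label{eq:null}
\PP\big(\dist(\sigma',B_y)<\tau\big)\le4e^{-q/24}\le0.01 .
\end{equation}

\paragraph{True labels:}
Fix an $r$-far pair $\mu,\nu$, and probability measures
\begin{equation}\label{eq:trim}
\alpha_0\le\frac{\mu}{1-\eps/2},\qquad\alpha_1\le\frac{\nu}{1-\eps/2}.
\end{equation}
These lie within $\eps/2$ of $\mu$ and $\nu$ in TV. Draw $M$ from the Poisson law with mean $2N$, then fair labels $\sigma_i$, and then $y_i\sim\alpha_{\sigma_i}$. Generate the counts from $\rho_{\sigma_i}$ using its three-part description above. Condition on the sites that use the part $t\,\xi(dw)$, together with their weights. By the Poisson marking theorem, the two multisets are then independent Poisson processes with intensities
\[
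n_0\alpha_k+\sum_iw_i^k\delta_{y_i},\qquad k=0,1,
\]
where the sum runs over the conditioned sites. Each sum has expected mass at most $2Nt\cdot\frac32\zeta=3\zeta n_0$. By Markov's inequality, both masses are at most $\eps n_0/2$ with probability at least $0.97$. In that case the normalized intensities are within $\eps$ of $\mu$ and $\nu$. Since $n_0\ge200n$, both multisets have at least $n$ points with conditional probability at least $0.999$. Hence $\E G_y(\sigma)\ge0.72$, which implies $\PP(\sigma\in B_y)\ge0.58$. Chebyshev's inequality for $M$ now gives
\begin{equation}\label{eq:alt}
\PP(\sigma\in B_y,\ N\le M\le3N)\ge0.57 .
\end{equation}

\paragraph{Critics with small margin:}
Let $\psi(y,\sigma)=\tau\wedge\dist(\sigma,B_y)$ if $N\le M\le3N$, and $\psi=0$ otherwise. In the first case,
\[
\psi(y,\sigma')-\psi(y,\sigma)\ge\tau\mathbf 1\{\sigma\in B_y\}-\tau\mathbf 1\{\dist(\sigma',B_y)<\tau\}.
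\]
So \eqref{eq:null} and \eqref{eq:alt} give $\E\psi(y,\sigma')-\E\psi(y,\sigma)\ge\tau/2$.

Let an index $\theta$ consist of $M$, an integer $1\le j\le\lfloor3N\rfloor$, and all sites and labels other than the $j$th. Define $g_\theta(x)$ as half the change in $\psi$ when $y_j=x$ and the $j$th label goes from $0$ to $1$. Set $g_\theta=0$ if $j>M$. Then $|g_\theta|\le1/2$, and this family does not depend on $\alpha_0,\alpha_1$.

Let $Q$ draw $M$ and $y$ as above, draw $j$ uniformly, and use the true labels before $j$ and fresh fair labels after $j$. Put $f=\int g_\theta\,dQ$. Given $\theta$, replacing a fresh $j$th label by the true one changes the mean of $\psi$ by
\[
\E\big[(\sigma_j-\tfrac12)\,2g_\theta(y_j)\big]=\tfrac12(\alpha_1-\alpha_0)g_\theta .
\]
Summing over $j$ gives
\begin{equation}\label{eq:small}
(\alpha_0-\alpha_1)f\ge\Delta_0:=\frac{\tau}{3N}=\frac{\zeta t}{72\log(3N+1)}\gtrsim\frac{\eps^3}{L^3}.
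\end{equation}

Let $\Pi$ draw $M$ and $j$ in the same way, with independent sites from $\pi$ and fair labels. Write $\mu=(1-\eps/2)\alpha_0+(\eps/2)\alpha'$. The weighted average of $\KL(\alpha_0\|\pi)$ and $\KL(\alpha'\|\pi)$ equals $\KL(\mu\|\pi)$ plus a mutual information that is at most $\log2$. So $\KL(\alpha_0\|\pi)\le2C+2$, and the same bound holds for $\alpha_1$ and for $(\alpha_0+\alpha_1)/2$. Thus $\KL(Q\|\Pi)\le K:=4N(C+1)$, and $f\in\cF_K$.

\paragraph{Amplifying the margin:}
The densities of the pairs in \eqref{eq:trim} form a convex weak-$*$ compact subset of $L^\infty(\mu)\times L^\infty(\nu)$. The class $\cF_K$ is convex, and $(\alpha_0-\alpha_1)f$ is bilinear and separately continuous. By \eqref{eq:small} and Sion's minimax theorem, a single $f\in\cF_K$ satisfies $(\alpha_0-\alpha_1)f\ge\Delta_0/2$ for all these pairs.

Let $U_\mu$ and $U_\nu$ be the quantile functions of $f$ under $\mu$ and $\nu$. Remove the top $\eps/2$ of the mass of $\mu$ and the bottom $\eps/2$ of the mass of $\nu$. This gives
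\[
\frac1{1-\eps/2}\int_0^{1-\eps/2}\big(U_\mu(s)-U_\nu(s+\eps/2)\big)\,ds\ge\frac{\Delta_0}2 .
\]
Pick $s$ at which the integrand is at least $\Delta_0/2$, and set $a=U_\nu(s+\eps/2)$. Then $\mu(f\ge a+\Delta_0/2)\ge1-s$, while $\nu(f>a)\le1-s-\eps/2$. With $h(x)=1\wedge(2x/\Delta_0)_+$, we get $(\mu-\nu)\,h(f-a)\ge\eps/2$. So
\[
\cF=\{h(f-a):f\in\cF_K,\ |a|\le1/2\}
\]
has the required margin.

Let $e_1,\dots,e_m$ be independent random signs. Symmetrization and the contraction principle \cite[Theorem 4.12]{LT} give
\[
\E\,d_\cF(\hat\alpha_m,\alpha)\le\frac8{\Delta_0}\,\E\sup_{f\in\cF_K,\,|a|\le1/2}\Big|\frac1m\sum_ie_i\big(f(X_i)-a\big)\Big|\lesssim\frac1{\Delta_0}\sqrt{\frac Km}.
\]
The last step applies Lemma~\ref{lem:pb} to the functions $(e,x)\mapsto e\,g_\theta(x)$. Substituting the bounds on $N$ and $\Delta_0$ completes the proof.\qed

\subsection{Proofs for Section~\ref{sec:estimation}}

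\subsubsection{Proof of Theorem~\ref{thm:universal}}

Given a distribution estimator, apply it to both samples, and reject if the outputs are more than $16R/\eta$ apart. By Markov's inequality, each output has error above $8R/\eta$ with probability at most $\eta/8$. Given a distance estimator, reject if it exceeds $16R/\eta$. Either rule is an $(n,\eps,32R/\eta,\eta/4)$-test. Theorem~\ref{thm:main} provides critics with
\[
\frac\Delta2\ge\eps-\frac{\eta\eps}2-\frac1{2n}-\frac{\eta\eps}8\ge\Big(1-\frac{3\eta}4\Big)\eps .
\]
For the stated $m$, we have $d_\cF(\hat\mu_m,\mu)\le\eta\eps/8$ with probability at least $1-\delta'$. Apply Lemma~\ref{lem:mde} with $\eps'=(1-\eta)\eps$.\qed

\subsubsection{Proof of Proposition~\ref{prop:sharp}}

Let $\mathbb F$ be a field of size $2^b\ge100n^2$, put $k=b\lfloor n/4\rfloor$, and let $\cX=\mathbb F^2\times[k]\times\{\pm1\}$. Then $\log|\cX|\lesssim b$, so $k\gtrsim n\log|\cX|$. For a polynomial $h$ over $\mathbb F$ of degree at most $\lfloor n/4\rfloor$, let $\sigma_h\in\{\pm1\}^k$ list the bits of its non-constant coefficients. The family $\cG$ has two kinds of members.
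\begin{itemize}
\item For $(u,v)\in\mathbb F^2$, the measure $\pi_{u,v}$ is uniform on $\{(u,v)\}\times[k]\times\{\pm1\}$.
\item For each $h$, the measure $\mu_{h,\pm}$ is the law of $(u,h(u),x,y)$. Here $u$ and $x$ are independent and uniform, and $\E[y\mid u,x]=\pm10\eps\,\sigma_h(x)$.
\end{itemize}

\paragraph{The estimator:}
If more than half of the points share their first two coordinates $(u,v)$, output $\pi_{u,v}$. This always succeeds for the first kind. Under $\mu_{h,\pm}$, the clean values of $u$ are distinct with probability at least $0.995$, and then the rule does not apply. In that case $h$ is the only polynomial of the allowed degree that fits at least $(1-\eps)n$ points. Indeed, any such polynomial agrees with $h$ at $(1-2\eps)n>n/4$ distinct arguments. Output the sign of $\sum_iy_i\sigma_h(x_i)$. The clean sum has mean $\pm10\eps n$, and corruption changes it by at most $2\eps n$. By Hoeffding's inequality, the sign is wrong with probability at most $e^{-32}$.

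\paragraph{The lower bound:}
We have $\|\mu_{h,+}-\mu_{h,-}\|_\tv=10\eps$. So, for any $\Delta'<\Delta$ and each $h$, some $f_h\in\cF$ satisfies
\[
\Delta'\le|(\mu_{h,+}-\mu_{h,-})f_h|\le\frac{20\eps}{|\mathbb F|}\sum_u\big|\pi_{u,h(u)}\big(y\sigma_h(x)f_h\big)\big| .
\]
The map $(u,h)\mapsto(u,h(u),\sigma_h)$ is a bijection onto $\mathbb F^2\times\{\pm1\}^k$. By averaging, there are $\pi=\pi_{u,v}$ and critics $f_\sigma\in\cF$ such that $\E|\pi(y\sigma(x)f_\sigma)|\ge\Delta'/(20\eps)$ for uniform $\sigma$.

Draw $m$ points from $\pi$. Let $Z_x=\sum_{i:x_i=x}y_i$, and let $\sigma(x)$ be the sign of $Z_x$, with ties broken at random. Then $\sigma$ is uniform, and it is independent of the $x_i$ and the $|Z_x|$. With $\lambda=m/k$, it follows that
\[
\E[\hat\pi_m\mid\sigma]=\big(1+a\,y\sigma(x)\big)\pi,\qquad a=\E|Z_1|/\lambda .
\]
Since $\E Z_1^2=\lambda$ and $\E Z_1^4\le\lambda+3\lambda^2$, H\"older's inequality gives $a\ge(1+3\lambda)^{-1/2}$. By Jensen's inequality,
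\[
\frac\Delta2\ge\E|(\hat\pi_m-\pi)f_\sigma|\ge\frac{\Delta'}{20\eps\sqrt{1+3m/k}} .
\]
Let $\Delta'\uparrow\Delta$. As $\eps\le1/20$, this yields $m\ge k/(400\eps^2)$.\qed

\subsubsection{Proof of Theorem~\ref{thm:law}}

Part 2 follows from Theorem~\ref{thm:tolerant} and Markov's inequality. For the stated $m$, they give $d_\cF(\hat\mu_m,\mu)\le\eps/16$ with probability at least $0.9$, so Lemma~\ref{lem:mde} applies with discrete $c$ and $\eps'=\eps/8$.

For part 1, we may assume that an $r$-far pair $\mu,\nu$ exists. The test and Pinsker's inequality give $1/2\le\|\mu^{\otimes n}-\nu^{\otimes n}\|_\tv\le\sqrt{2nC}$, so $nC\ge1/8$. If $\eps^2\ge1/n$, then $\eps n\ge1$, and Theorem~\ref{thm:main} gives margin at least $\eps/2$. By Lemma~\ref{lem:mde}, $O(nC/\eps^2)$ clean samples suffice.

If $\eps^2<1/n$, split the data into blocks of size $n$. For $\nu\in\cG$, define $f_\nu(x)=\int\varphi(x,y)\,d\nu^{\otimes n}(y)$ on $\cX^n$. Apply Lemma~\ref{lem:pb} on $\cX^n$, with $\Pi=\pi^{\otimes n}$ and $K=nC$. With $O(nC)$ blocks, and with probability at least $0.9$, the block average of every $f_\nu$ is within $1/5$ of its mean. That mean is at most $1/4$ for $\nu=\mu$, and at least $3/4$ when $\nu$ is $r$-far from $\mu$. Output any $\nu$ whose block average is below $1/2$. This uses $O(n^2C)$ samples.\qed

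\subsubsection{Proof of Corollary~\ref{cor:fano}}

Apply Theorem~\ref{thm:law} to the subfamily $\{\mu_1,\dots,\mu_M\}$, which has radius $C$. The resulting estimator identifies the index with probability at least $0.9$ from $m$ samples. Fano's inequality gives $mC\ge0.9\log M-\log2\gtrsim\log M$. In the first case we obtain $nC^2\gtrsim(\eps^2+1/n)\log M$, which yields both terms. The second case is immediate.\qed

\section{Concluding Remarks}

For a family of bounded information radius and a fixed level of contamination, telling two distributions apart is as hard as learning them, and MDE with suitable critics does both. As contamination decreases, the possible saving for testing is limited by \eqref{eq:law}. This gives a finite-sample form of the population-limit equivalences in \cite{DL,NCG}.

Three limitations remain. The critics are defined through distances to a rejection region, and we make no claim that they can be computed efficiently. We have not optimized the exponents in Theorem~\ref{thm:tolerant}, although some logarithmic loss is unavoidable, since tolerant testing on $k$ points needs only order $k/\log k$ samples \cite{VV}. Finally, that theorem uses the validity of the test at null distributions outside $\cG$. We do not know whether near-linear overhead is possible without this assumption.

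\end{document}
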